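\documentclass[11pt,a4paper]{article}
\usepackage[hscale=0.8,vscale=0.75]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\eps}{\epsilon}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Rem}{Remark}[section]

\title{Linear fractional stable motion: a sharp noise threshold\\ for the estimation of the $\al$ parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear fractional stable motion has a self-similarity parameter $H$ and a stability parameter $\al$. For known $H>1/\al$, Ayache and Hamonier estimated $\al$ from the largest of the $2^j$ wavelet coefficients of scale $j$. We study how far their estimator can be improved when an unknown independent noise is added to the motion. The noise is symmetric $\al$-stable and $H$-self-similar with stationary increments, the scale parameter of its coefficients is at most $L$ times that of the motion's coefficients, and $\al$ ranges over a compact subinterval of $(1/H,2)$. For every $L$, their estimator has an error of order at most $1/j$. We prove that when $L>1$ no function of the $2^j$ coefficients has a better minimax rate, whereas when $L<1$ the rate $2^{-j/\al}$ is attainable up to an arbitrarily slowly growing factor. For $L>1$, and for an infinitely differentiable wavelet or regularly sampled data, the minimax error in probability on $1/\al$ is equivalent to $(\log_2L)/(2j)$.
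\end{abstract}

\section{Introduction and statement of the main results}

Let $H\in(1/2,1)$ and let $I$ be a compact subinterval of $(1/H,2)$ with non-empty interior; both are fixed and known. For $\al\in I$, the linear fractional stable motion (lfsm) is the process
\begin{equation}
X_{H,\al}(t):=\int_\R\Big\{(t-u)_+^{H-1/\al}-(-u)_+^{H-1/\al}\Big\}\,\mathrm{Z}_\al(du),\qquad t\in\R,
\end{equation}
where $\mathrm{Z}_\al$ is a symmetric $\al$-stable (S$\al$S) random measure with Lebesgue control measure (see \cite{ST}). It is $H$-self-similar with stationary increments ($H$-sssi). Since $H>1/\al$, Kolmogorov's criterion gives every $H$-sssi S$\al$S process a continuous modification, which we always use. The scale parameter $\|\xi\|_\al$ of an S$\al$S variable $\xi$ is defined by $\E e^{it\xi}=\exp(-\|\xi\|_\al^\al|t|^\al)$.

Ayache and Hamonier \cite{AH} proved that the largest wavelet coefficient of lfsm at a given scale yields a strongly consistent estimator of $\al$. Later estimators are based on averages and converge at polynomial rates. From $n$ values of lfsm, Mazur, Otryakhin and Podolskij \cite{MOP} reach the rate $n^{-1/2}$, up to a logarithmic factor. Dang and Istas \cite{DI} treat $H$-sssi S$\al$S processes under a condition on the decay of certain covariances. Mies and Podolskij \cite{MP} treat finite sums of independent lfsm's, and they point out the lack of statistical lower bounds for lfsm. These results may suggest that the wavelet maximum is a wasteful statistic. We will see that its rate is the best possible one as soon as the motion is accompanied by a large enough noise of unknown structure.

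The observed process is
\begin{equation}\label{model}
X=X_{H,\al}+Y,
\end{equation}
where \emph{$Y$ is an arbitrary $H$-sssi S$\al$S process, possibly zero, independent of $X_{H,\al}$}. Thus $X$ is itself $H$-sssi and S$\al$S. The data are the coefficients
\begin{equation}
d_{j,k}=d_{j,k}(X):=\int X\big(2^{-j}(k+t)\big)\,\mu(dt),\qquad 0\le k<2^j,
\end{equation}
where the signed measure $\mu$ is of one of two kinds.

In the \emph{wavelet case}, $\mu(dt)=\psi(t)dt$, where $\psi\in C^q(\R)$ for some integer $q\ge0$, and $\psi$ is real-valued, not identically zero, supported in $[0,1]$ and of integral zero. We then set $\kappa:=(q+2)/(q+1)$. All the wavelets of \cite{AH} are covered by $q=0$.

In the \emph{sampling case}, $\int f\,d\mu=f(1)-f(0)$, so that the data are equivalent to the values $X(k2^{-j})$, $0\le k\le2^j$. We then set $\kappa:=1$.

For $L\ge0$, we denote by $\CC(L)$ the class of the pairs $(\al,Y)$, with $\al\in I$, whose noise-to-signal ratio is at most $L$, in the sense that
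\begin{equation}\label{ratio}
\|d_{0,0}(Y)\|_\al\le L\,\|d_{0,0}(X_{H,\al})\|_\al .
\end{equation}
Our aim is to find how accurately $\al$ can be estimated, uniformly over $\CC(L)$. The main ideas are as follows.

\begin{itemize}
\item The estimator of \cite{AH} is given by
\[
\frac1{\widehat\al_j}:=H+\frac1j\log_2\max_{0\le k<2^j}|d_{j,k}|.
\]
An independent noise is unlikely to cancel the large coefficients of lfsm. We deduce that, for each $L\ge0$, there is a constant $C$ such that, for all $j\ge1$ and $x>0$,
\begin{equation}\label{robust}
\sup_{(\al,Y)\in\CC(L)}\PR\Big(\Big|\frac1{\widehat\al_j}-\frac1\al\Big|>\frac xj\Big)\le C2^{-x/2}.
\end{equation}
By the Borel--Cantelli Lemma, $\widehat\al_j$ is therefore strongly consistent throughout the model (\ref{model}).

\item A jump of $\mathrm{Z}_\al$ of size $y$ at time $u$ creates the pulse $y(t-u)_+^{H-1/\al}$. When $y$ is large, the shape of this pulse gives $\al$ with great precision. (Rates close to $n^{-1/\al}$ are classical for the coefficients of heavy-tailed linear time series; see e.g.\ \cite{KT}.) The noise may contain pulses of a misleading shape. But if $L<1$, a concentration inequality shows that it cannot produce as many large coefficients as the motion does at all levels simultaneously, whatever its dependence structure.

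\item When $L>1$, we construct for each large $j$ a pair $(\al,Y)\in\CC(L)$, an index $\beta$ with $\beta-\al$ of order $1/j$, and a process $X'$ which is a random multiple of an $H$-sssi S$\beta$S process, such that the total variation distance between the laws of the data satisfies
\begin{equation}\label{tv}
\lim_{j\to+\infty}\TV\Big(\big(d_{j,k}(X)\big)_{0\le k<2^j},\big(d_{j,k}(X')\big)_{0\le k<2^j}\Big)=0.
\end{equation}
The classical lower bounds for a tail index \cite{HW,No} modify the tail of a distribution. This is not allowed here, because the competing processes must be exactly stable and exactly self-similar. Instead, we remove the sharpest pulses from each term of the series representation of a sub-stable process (see \cite[Chapter 3]{ST} for these notions). The pulses removed from all the terms together are then compensated, exactly on average, by one independent lfsm.

\item Relation (\ref{tv}) leads to the first theorem below, which is our main result. Counting large coefficients according to their shapes leads to the second one, which shows that the first is sharp.
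\end{itemize}

By an estimator $\widetilde\al_j$ we mean a measurable function of $(d_{j,k})_{0\le k<2^j}$; it may depend on $H$, $I$, $\mu$ and $L$. An S$\al$S \emph{mixed moving average} is a process of the form $\int_{E\times\R}\{F(x,t-u)-F(x,-u)\}\,\mathrm{Z}(dx,du)$, where the S$\al$S random measure $\mathrm{Z}$ has a control measure of the form $m(dx)du$. The increments of such a process are mixing \cite{SRMC}.

\begin{Theo}\label{Th:lower}
Let $L>1$ and $0<c<(\log_2L)/(2\kappa)$. Then
\[
\liminf_{j\to+\infty}\ \inf_{\widetilde\al_j}\ \sup_{(\al,Y)\in\CC(L)}\PR\Big(\Big|\frac1{\widetilde\al_j}-\frac1\al\Big|>\frac cj\Big)\ge\frac12 .
\]
This remains true when $Y$ is required to be a mixed moving average.
\end{Theo}

\begin{Theo}\label{Th:upper}
\begin{itemize}
\item[(i)] Let $L\ge1$ and $c>(\log_2L)/2$. There are estimators $\widetilde\al_j$ such that
\[
\lim_{j\to+\infty}\ \sup_{(\al,Y)\in\CC(L)}\PR\Big(\Big|\frac1{\widetilde\al_j}-\frac1\al\Big|>\frac cj\Big)=0 .
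\]
\item[(ii)] Let $L<1$ and let $\omega_j\to+\infty$. There are estimators $\widetilde\al_j$ such that
\[
\lim_{j\to+\infty}\ \sup_{(\al,Y)\in\CC(L)}\PR\Big(\Big|\frac1{\widetilde\al_j}-\frac1\al\Big|>\omega_j2^{-j/\al}\Big)=0 .
\]
\end{itemize}
\end{Theo}

\begin{Rem}
For every wavelet allowed in \cite{AH}, the rate $1/j$ in (\ref{robust}) is thus the minimax rate over $\CC(L)$ if and only if $L>1$. The constants in the two theorems coincide in the sampling case, and also when $\psi\in C^\infty(\R)$ (let $q\to+\infty$). For a wavelet of finite smoothness they differ by the factor $\kappa\le2$, and we do not close this gap. We prove no lower bound for $L\le1$. Note also that Theorem~\ref{Th:lower} is a minimax statement: the unfavourable noises depend on $j$.
\end{Rem}

\section{Proofs}

We set $n:=2^j$ and $\ga:=H-1/\al$; thus $\ga$ stays in a compact subset of $(0,1/2)$. Limits are taken as $j\to+\infty$ unless otherwise stated. The letter $C$ denotes positive constants which may change from line to line. They never depend on $j$, nor on $(\al,Y)$ when this pair ranges over $\CC(L)$.

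Let $\Theta$ be the space of the compactly supported finite signed measures on $\R$ of total mass zero, and write $\theta(f):=\int f\,d\theta$. For a continuous function $f$, set
\[
W_k(f):=\int f(k+t)\,\mu(dt),\qquad W(f):=(W_k(f))_{0\le k<n}.
\]
By self-similarity, $(2^{jH}d_{j,k})_{0\le k<n}$ has the law of $W:=W(X)$. Since $H$ is known, we regard $W$ as the data. Its coordinates $W_k$ are identically distributed.

We often use symmetric Poisson sums. Consider a Poisson process whose points have a real coordinate $y$, and whose intensity $\nu$ is invariant under $y\mapsto-y$. Let $f$ be an $\R^n$-valued function, odd in $y$, with $\int\min(1,|f|^2)\,d\nu<\infty$, where $|\cdot|$ is the Euclidean norm. The sum $\sum f$ over the points is defined as the limit in probability of the sums over increasing symmetric sets of finite measure. Its characteristic function is $z\mapsto\exp\{-\int(1-\cos\langle z,f\rangle)\,d\nu\}$. Separating the points where $|f|>1$ and applying Chebyshev's inequality to the others, one gets
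\begin{equation}\label{cheb}
\PR\Big(\Big|\sum f\Big|>1\Big)\le\int\min(1,|f|^2)\,d\nu .
\end{equation}

Define $c_\al$ by $c_\al\int_\R(1-\cos y)|y|^{-1-\al}dy=1$. The jumps $(y,u)$ of $\mathrm{Z}_\al$ form a Poisson process of intensity $c_\al|y|^{-1-\al}dy\,du$, and (see \cite{DA}, or Proposition~\ref{pulses} below)
\begin{equation}\label{repr}
W_k(X_{H,\al})=\sum y\,\Phi_\al(u-k),\qquad\Phi_\al(x):=\int(t-x)_+^\ga\,\mu(dt).
\end{equation}
The function $\Phi_\al(x)$ is continuous in $(\al,x)$ and vanishes for $x\ge1$. Since $\mu$ has mass zero, $|\Phi_\al(x)|\le C(1+|x|)^{\ga-1}$. Notice that
\begin{equation}\label{expo}
\al(1-\ga)=1+\al(1-H)>2-H>1.
\end{equation}
Set $\mu_i:=\int t^i\mu(dt)$. By the Weierstrass Theorem, there is a smallest integer $p\ge1$ with $\mu_p\ne0$. For $z>1$,
\begin{equation}\label{series}
\Phi_\al(-z)=z^\ga\int(1+t/z)^\ga\mu(dt)=\sum_{i\ge p}\binom{\ga}{i}\mu_iz^{\ga-i}.
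\end{equation}
Hence $\Phi_\al(-z)\neq0$ for all large $z$, uniformly in $\al\in I$. It follows that
\[
\sigma_\al:=\|\mu(X_{H,\al})\|_\al=\Big(\int|\Phi_\al|^\al\Big)^{1/\al}\qquad\text{and}\qquad\lambda_\al:=\frac{2c_\al}{\al}\sigma_\al^\al
\]
are positive continuous functions on $I$. Finally, if $\xi$ is S$\al$S with $\|\xi\|_\al=1$, then
\begin{equation}\label{tail}
\PR(|\xi|>x)=\frac{2c_\al}{\al}x^{-\al}+O(x^{-2\al})\quad\text{as }x\to+\infty,\text{ uniformly in }\al\in I.
\end{equation}
This is the classical tail expansion \cite[Section 2.5]{Zo}. To see the uniformity, write the density as $\pi^{-1}\mathrm{Re}\int_0^\infty e^{itx-t^\al}dt$, rotate the contour by $\pi/4$, and use $|e^{-z}-1+z|\le|z|^2/2$ for $\mathrm{Re}\,z\ge0$.

\subsection{Proof of Relation (\ref{robust})}

The variable $j(1/\widehat\al_j-1/\al)$ has the law of $\log_2(n^{-1/\al}|W|_\infty)$, where $|W|_\infty:=\max_k|W_k|$. Since $\|W_k\|_\al^\al\le(1+L^\al)\sigma_\al^\al$, (\ref{tail}) and a union bound give
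\[
\PR(|W|_\infty>n^{1/\al}2^x)\le C2^{-\al x}.
\]

For the other tail we use Kleitman's theorem (\cite{Kl}; see \cite[Section 4]{Bo} for normed spaces). It states that if $v_1,\dots,v_m$ have norms larger than $t$, then a closed ball of radius $t$ contains at most $\binom{m}{\lfloor m/2\rfloor}$ of the $2^m$ sums $\sum\pm v_i$. This binomial coefficient is at most $2^m(m+1)^{-1/2}$.

By (\ref{series}), there are an interval $J$ of length $1$ and $c_0>0$ such that $|\Phi_\al|\ge c_0$ on $J$ for all $\al\in I$. Let $t:=n^{1/\al}2^{-x}$, and consider the jumps with $|y|>t/c_0$ and $u\in\bigcup_{0\le k<n}(k+J)$. Their number $K$ is a Poisson variable with $\E K\ge C^{-1}2^{\al x}$. By (\ref{repr}), each of them adds to $W$ a vector whose norm $|\cdot|_\infty$ exceeds $t$. Given $Y$, the other jumps, and the times and absolute values of these $K$ jumps, their signs are independent and uniform. Therefore
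\[
\PR(|W|_\infty\le t)\le\E(K+1)^{-1/2}\le\big(\E(K+1)^{-1}\big)^{1/2}\le(\E K)^{-1/2}\le C2^{-\al x/2}.
\]
Since $\al>1$, (\ref{robust}) follows. \hfill$\Box$

\subsection{Proof of Relation (\ref{tv})}\label{sec:tv}

Fix $\al$ in the interior of $I$, a number $L_0\in(1,L)$, and $\eta>0$ so small that
\begin{equation}\label{eta}
L_0^\al+(1+\eta)^\al-1+(\eta/\sigma_\al)^\al<L^\al .
\end{equation}
Set
\begin{equation}\label{param}
N:=n^\kappa(\log n)^2,\qquad\delta:=\frac{\al\log L_0}{\log N},\qquad\beta:=\al(1+\delta).
\end{equation}
Thus $N^\delta=L_0^\al$. We take $j$ so large that $\beta\in I$ and $0<\delta\le(1-H)/2$.

We first introduce pulses whose singularity is rounded off over a width $a$. Fix a Lipschitz function $g$ on $\R$ such that $g(t)=t_+^\ga$ for $t\notin(0,1)$. In the wavelet case we also require that
\begin{equation}\label{moments}
\int_0^1t^i\big(g(t)-t^\ga\big)dt=0\qquad\text{for }0\le i<q.
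\end{equation}
One can take $g(t)=t+t(1-t)P(t)$ on $[0,1]$, for a suitable polynomial $P$. Put $g_a(t):=a^\ga g(t/a)$ for $a>0$, and $g_0(t):=t_+^\ga$. Then $g_a=g_0$ outside $(0,a)$, $|g_a(t)|\le Ct_+^\ga$, and $|g_a'(t)|\le C(a+|t|)^{\ga-1}$ almost everywhere. For $\theta\in\Theta$, the function $G_\theta(a,u):=\int g_a(t-u)\,\theta(dt)$ therefore satisfies
\begin{equation}\label{G}
|G_\theta(a,u)|\le C_\theta(1+a+|u|)^{\ga-1},
\end{equation}
where $C_\theta$ depends only on bounds for the support and the total variation of $\theta$. Indeed, one uses the bound on $g_a$ when $a+|u|$ is bounded, and otherwise the bound on $g_a'$ together with $\theta(\R)=0$.

Let $\mathcal M$ be the set of the continuous non-decreasing functions $M:[0,\infty)\to[0,\infty)$ such that
\[
[M]:=\sup_{r\ge0}\frac{M(r)}{1+r^\delta}<\infty .
\]
We view $M$ as the distribution function of a measure on $[0,\infty)$, with an atom of mass $M(0)$ at $0$. We consider a Poisson process of points $(y,u,a)$ with intensity
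\[
\nu_M(dy,du,da):=c_\al|y|^{-1-\al}\,dy\,du\;d_aM\big(Na|y|^{-\al}\big),
\]
and we set
\[
V_M(t):=\sum y\,\{g_a(t-u)-g_a(-u)\}.
\]
Superposing pulses of different widths is a known way to build self-similar stable processes (see e.g.\ \cite{SRMC2}). Here the width is tied to $|y|^\al$, which makes $V_M$ self-similar for every $M$.

\begin{Prop}\label{pulses}
Let $M\in\mathcal M$.
\begin{itemize}
\item[(i)] If $F(a,u)\ge0$ is measurable and non-increasing in $a$, then
\[
\int\min(1,y^2F^2)\,d\nu_M\le C[M]\Big\{\int F(0,u)^\al du+\iint F(a,u)^\beta\,du\,d(a^\delta)\Big\}.
\]
\item[(ii)] The process $V_M$ is well defined, $H$-sssi, and has a continuous modification. For each $\theta\in\Theta$, one has $\theta(V_M)=\sum yG_\theta(a,u)$ almost surely.
\item[(iii)] If $M\equiv1$, then $V_M$ has the law of $X_{H,\al}$. For any $M$ and any $x>0$, $x^{-1/\al}V_M$ has the law of $V_{x^{-1}M(\cdot/x)}$.
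\item[(iv)] The process $V_*$ associated with $M(r)=r^\delta$ is S$\beta$S, and $\|\mu(V_*)\|_\beta^\beta\to L_0^\al\sigma_\al^\al$.
\end{itemize}
\end{Prop}

\begin{proof}
(i) The integral of a non-negative non-increasing function of $a$ can only grow when the distribution function is replaced by a larger one. Now
\[
M(Na|y|^{-\al})\le[M]\big(1+L_0^\al a^\delta|y|^{\al-\beta}\big),
\]
and $\int\min(1,y^2F^2)|y|^{-1-s}dy\le CF^s$ for $s\in I$. This gives (i).

(ii) By (\ref{expo}) and (\ref{G}), both $|G_\theta|^\al$ and $|G_\theta|^\beta$ are bounded by a multiple of $(1+a+|u|)^{H-2}$, and so are the same powers of the right-hand side of (\ref{G}). Since $\delta<1-H$, Part (i) shows that the sums are well defined. The measure $\nu_M$ is invariant under translations of $u$, and under the maps $(y,u,a)\mapsto(s^{-1/\al}y,u/s,a/s)$, $s>0$. Since $g_a(st)=s^\ga g_{a/s}(t)$, the process $V_M$ is $H$-sssi.

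By (i) and (\ref{cheb}), $\PR(|V_M(1)|>x)=O(x^{-\al})$. Kolmogorov's criterion, with an exponent in $(1/H,\al)$, gives the continuous modification. The formula for $\theta(V_M)$ is clear when $\theta$ has finite support. The general case follows by discretizing $\theta$, using (\ref{cheb}), (\ref{G}) and dominated convergence.

(iii) If $M\equiv1$, all the widths are zero. The second assertion is the change of variable $y\mapsto x^{-1/\al}y$.

(iv) Here $\nu_M=L_0^\al c_\al|y|^{-1-\beta}dy\,du\,d(a^\delta)$. Hence $V_*$ is S$\beta$S and
\[
\|\mu(V_*)\|_\beta^\beta=L_0^\al\,\frac{c_\al}{c_\beta}\int_0^\infty\Big(\int|G_\mu(a,u)|^\beta du\Big)d(a^\delta).
\]
The inner integral is continuous in $(a,\beta)$, is at most $C(1+a)^{H-1}$, and equals $\sigma_\al^\al$ at $(0,\al)$. The range $a>1$ thus contributes $O(\delta)$. On $[0,1]$, $d(a^\delta)$ is a probability measure which converges weakly to the unit mass at $0$. This proves (iv).
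\end{proof}

We can now define the two processes in (\ref{tv}). In what follows, all the random objects we introduce are independent. Let $B_H$ be a fractional Brownian motion of index $H$ with $\mathrm{Var}\,\mu(B_H)=2$, and let $\Lambda>0$ satisfy $\E e^{-s\Lambda}=\exp(-s^{\beta/2})$. The process
\begin{equation}\label{U}
U:=(1+\eta)X_{H,\beta}+\eta\Lambda^{1/2}B_H
\end{equation}
is $H$-sssi and S$\beta$S, with $\|\mu(U)\|_\beta^\beta=(1+\eta)^\beta\sigma_\beta^\beta+\eta^\beta$. Put
\[
\tau:=\frac{\delta}{1-\delta},\qquad M_0(r):=\min(r,r^\delta).
\]
Let $\Xi_1,\Xi_2,\dots$ be copies of $V_{\tau M_0}+\tau^{1/\beta}U$, and let $\Gamma=(\Gamma_i)_{i\ge1}$ be the points of a unit rate Poisson process on $(0,\infty)$. We set
\begin{equation}\label{def}
Y:=\sum_{i\ge1}\Gamma_i^{-1/\al}\,\Xi_i,\qquad A:=\tau\sum_{i\ge1}\Gamma_i^{-1-\delta},\qquad X:=X_{H,\al}+Y,\qquad X':=A^{1/\beta}(V_*+U).
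\end{equation}
To describe their laws given $\Gamma$, introduce
\[
M_1(r):=1+\tau\sum_{i\ge1}\Gamma_i^{-1}M_0(r/\Gamma_i),\qquad M_2(r):=Ar^\delta .
\]
Both functions are locally absolutely continuous. Since $M_0(r)\le r^\delta$, one has $M_1\le1+M_2$, so that $[M_1],[M_2]\le1+A$.

The intensity $\nu_M$ is countably additive in $M$. By Proposition~\ref{pulses}(iii), given $\Gamma$, the characteristic functions of the partial sums defining $Y$ therefore converge to those of $V_{M_1-1}+A^{1/\beta}U$. The terms being conditionally independent, the series converges almost surely for each $t$. We obtain that
\begin{equation}\label{cond}
\text{given }\Gamma,\qquad X\overset{d}{=}V_{M_1}+A^{1/\beta}U\qquad\text{and}\qquad X'\overset{d}{=}V_{M_2}+A^{1/\beta}U,
\end{equation}
with independent summands. The process $Y$ is $H$-sssi because it is so given $\Gamma$. It is S$\al$S because, for finitely supported $\theta\in\Theta$, the exponential formula for Poisson processes gives
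\[
-\log\E e^{i\theta(Y)}=\int_0^\infty\Big(1-\E\cos\big(x^{-1/\al}\theta(\Xi_1)\big)\Big)dx,
\]
which is even and homogeneous of degree $\al$ in $\theta$. The inequality (\ref{ratio}) will be checked in Subsection~\ref{sec:lower}.

To compare the two laws in (\ref{cond}), we discard the remote past and we ignore the widths which are too small to be seen. Let $R:=n^{2/(1-H)}$. For $-R\le u<-1$ set $b(u):=|u|$, and for $-1\le u<n$ set
\[
b(u):=\begin{cases}n^{-1/(q+1)}&\text{in the wavelet case,}\\ \max(\lceil u\rceil-u,\,n^{-2})&\text{in the sampling case.}\end{cases}
\]
In both cases,
\begin{equation}\label{intb}
\int_{-R}^n\frac{du}{b(u)}\le Cn^\kappa\log n=\frac{CN}{\log n}.
\end{equation}
With $v(a,u):=(G_\mu(a,u-k))_{0\le k<n}$, one has $W(V_M)=\sum y\,v(a,u)$. Using the same Poisson points, we define
\[
\widetilde W_M:=\sum_{-R\le u<n}y\,v\big(a\mathbf 1_{\{a>b(u)\}},u\big).
\]
Relation (\ref{tv}) rests on the following two lemmas.

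\begin{Lem}\label{rest}
For each $\eps>0$ there is a constant $C_\eps$ such that, for all $M\in\mathcal M$,
\[
\PR\big(|W(V_M)-\widetilde W_M|>\eps\big)\le C_\eps[M]\,n^{1-\al}.
\]
\end{Lem}

\begin{Lem}\label{core}
The total variation distance between the conditional laws of $\widetilde W_{M_1}$ and $\widetilde W_{M_2}$ given $\Gamma$ tends to $0$ in probability.
\end{Lem}

\begin{proof}[Proof of Lemma~\ref{rest}]
We bound the contribution of a point $(y,u,a)$ to $W(V_M)-\widetilde W_M$ by $|y|F(a,u)$, with $F$ non-increasing in $a$. In view of (\ref{cheb}) and Proposition~\ref{pulses}(i), applied to $F/\eps$, it suffices to show that the two integrals of $F$ appearing there are $O(n^{1-\al})$.

Points with $u\ge n$ contribute nothing. Neither do points with $-R\le u<-1$, since for $a\le|u|$ the pulses $g_a(\cdot-u)$ and $g_0(\cdot-u)$ coincide on $[0,\infty)$.

For $u<-R$, (\ref{G}) allows us to take $F=C\sqrt n\,(a+|u|)^{\ga-1}$. Then $F^\al$ and $F^\beta$ are at most $Cn(a+|u|)^{H-2}$. Over this range the two integrals are at most $CnR^{H-1+\delta}\le C/n$, because $R^\delta$ is bounded.

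There remain the points with $-1\le u<n$ and $a\le b(u)\le1$. In the wavelet case, (\ref{moments}) and Taylor's formula give
\[
G_\mu(a,x)-G_\mu(0,x)=a^{1+\ga}\int_0^1\big(g(s)-s^\ga\big)\psi(x+as)\,ds=O(a^{1+q})=O(1/n),
\]
and this quantity vanishes unless $|x|<1$. We can take $F=Cn^{-1}\mathbf 1_{\{a\le1\}}$, and the integrals are $O(n^{1-\al})$.

In the sampling case, $|v(a,u)-v(0,u)|\le C$, and this difference vanishes unless $(u,u+a)$ contains an integer. As $a\le b(u)$, this forces $\lceil u\rceil-u<n^{-2}$. We can take $F=C\mathbf 1_{\{a\le1,\ \lceil u\rceil-u<n^{-2}\}}$, and the integrals are $O(1/n)$.
\end{proof}

For Lemma~\ref{core} we need the next result, which expresses the compensation announced in the introduction. The constant $1$ in $M_1$, which comes from $X_{H,\al}$, is exactly what makes $M_1-M_2$ centred.

\begin{Lem}\label{cancel}
One has $A\to1$ in probability, and the random variables
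\[
Q:=\int_0^\infty\Big\{\Big(\sqrt{M_1(r)}-\sqrt{M_2(r)}\Big)^2+r\Big(\sqrt{M_1'(r)}-\sqrt{M_2'(r)}\Big)^2\Big\}dr
\]
are bounded in probability as $j\to+\infty$.
\end{Lem}

\begin{proof}[Proof of Lemma~\ref{cancel}]
The points $\Gamma_i\le1$ contribute at most $\tau\sum_{\Gamma_i\le1}\Gamma_i^{-2}$ to $A$, and this tends to $0$. The contribution of the other points has mean $\tau/\delta\to1$ and variance at most $\tau^2\to0$. Hence $A\to1$.

Let $\Delta:=M_1-M_2$. The terms with $\Gamma_i\le r$ cancel, so that, for almost every $r$,
\[
\Delta(r)=1+\tau\sum_{\Gamma_i>r}\big(r\Gamma_i^{-2}-r^\delta\Gamma_i^{-1-\delta}\big),\qquad
r\Delta'(r)=\tau\sum_{\Gamma_i>r}\big(r\Gamma_i^{-2}-\delta r^\delta\Gamma_i^{-1-\delta}\big).
\]
Campbell's formula gives $\E\Delta(r)=1+\tau(1-1/\delta)=0$ and $\E[r\Delta'(r)]=\tau(1-1)=0$. In both sums, the term of index $i$ is a difference of two numbers in $[0,1/\Gamma_i]$. Both variances are thus at most $\tau^2\int_r^\infty x^{-2}dx=\tau^2/r$.

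Write $Q=Q_0+Q_1$, where $Q_0$ is the integral over $[0,1]$. From $(\sqrt s-\sqrt t)^2\le s+t$ and $M+rM'=(rM)'$, we get $Q_0\le M_1(1)+M_2(1)\le1+2A$. From $(\sqrt s-\sqrt t)^2\le(s-t)^2/t$, we get
\[
\E(AQ_1)\le\int_1^\infty r^{-\delta}\,\E\Big[\Delta(r)^2+\delta^{-1}\big(r\Delta'(r)\big)^2\Big]dr\le\frac{\tau^2(1+\delta^{-1})}{\delta}=\frac{1+\delta}{(1-\delta)^2}.
\]
Since $A\to1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{core}]
Two Poisson processes with finite intensities $\nu$ and $\nu'$ have Hellinger affinity $e^{-h^2/2}$, where $h^2:=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$ (see \cite[Section 3.2]{Re}). Their total variation distance is therefore at most $h$. The same bound holds for the symmetric sums of a given function under two $\sigma$-finite intensities, because total variation is lower semicontinuous under weak convergence.

Given $\Gamma$, we apply this to the points $(y,u,a\mathbf 1_{\{a>b(u)\}})$ with $-R\le u<n$. Fix $(y,u)$ and put $\rho:=Nb(u)|y|^{-\al}$. In the variable $r=Na|y|^{-\al}$, the measure governing the third coordinate has an atom $M_i(\rho)$ at $0$ and the density $M_i'(r)$ on $(\rho,\infty)$, for $i=1,2$. The image of $c_\al|y|^{-1-\al}dy$ under $y\mapsto\rho$ is $2c_\al(\al Nb(u))^{-1}d\rho$. Hence
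\[
h^2=\frac{2c_\al}{\al N}\int_{-R}^n\frac{du}{b(u)}\int_0^\infty\Big\{\big(\sqrt{M_1(\rho)}-\sqrt{M_2(\rho)}\big)^2+\int_\rho^\infty\big(\sqrt{M_1'(r)}-\sqrt{M_2'(r)}\big)^2dr\Big\}d\rho .
\]
By Fubini's Theorem, the integral in $\rho$ equals $Q$. So (\ref{intb}) gives $h^2\le CQ/\log n$, and Lemma~\ref{cancel} concludes the proof.
\end{proof}

We can now prove (\ref{tv}). The Gaussian part of $U$ will absorb the errors of Lemma~\ref{rest}. The stationary sequence $(W_k(B_H))_k$ has on $[-\pi,\pi]$ a spectral density proportional to
\[
\sum_{l\in\mathbb Z}|\widehat\mu(\xi+2\pi l)|^2\,|\xi+2\pi l|^{-1-2H},
\]
and this density is bounded away from zero. In the sampling case, the term $l=0$ is at least $C^{-1}|\xi|^{1-2H}$, and $H>1/2$. In the wavelet case, the sum over $l\ne0$ is continuous in $\xi$. If it vanished at some $\xi$, then $e^{-i\xi t}\psi(t)$ would be constant on $[0,1]$, hence zero since $\psi(0)=0$. Thus the covariance matrix of $W(B_H)$ is at least $s_0^2\,\mathrm{Id}$, with $s_0>0$ independent of $n$.

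Translating by $z$ a Gaussian vector whose covariance is at least $s^2\mathrm{Id}$ changes its law by at most $|z|/s$ in total variation. Given $(\Gamma,\Lambda)$, the vector $W(A^{1/\beta}U)$ has an independent Gaussian summand of this kind, with $s:=s_0\eta A^{1/\beta}\Lambda^{1/2}$. By (\ref{cond}) and Lemma~\ref{rest}, for every $\eps>0$ the distance between the conditional laws of $W(X)$ and $W(X')$ is at most
\[
\frac{2\eps}{s}+2C_\eps(1+A)n^{1-\al}+\TV\big(\widetilde W_{M_1},\widetilde W_{M_2}\,\big|\,\Gamma\big).
\]
The variables $1/s$ are bounded in probability, because $A\to1$ and $\Lambda$ converges in law to a positive variable. By Lemma~\ref{core}, the conditional distance therefore tends to $0$ in probability. It is at most $1$, so its expectation also tends to $0$. This expectation bounds $\TV(W(X),W(X'))$, and (\ref{tv}) is proved. \hfill$\Box$

\subsection{Proof of Theorem~\ref{Th:lower}}\label{sec:lower}

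Choose $L_0\in(1,L)$ with $\log_2L_0>2\kappa c$, and use the construction of Subsection~\ref{sec:tv}. By (\ref{param}),
\begin{equation}\label{sep}
j\Big(\frac1\al-\frac1\beta\Big)=\frac{j\delta}{\beta}\longrightarrow\frac{\log_2L_0}{\kappa}>2c.
\end{equation}
Let $\CC^\circ(L)$ be the subclass of $\CC(L)$ where the inequality (\ref{ratio}) is strict. We first relate $X$ and $X'$ to this subclass. By Proposition~\ref{pulses}(iv) and (\ref{U}),
\[
\|\mu(V_*+U)\|_\beta^\beta\longrightarrow S:=\big(L_0^\al+(1+\eta)^\al\big)\sigma_\al^\al+\eta^\al,
\]
and (\ref{eta}) says that $S-\sigma_\al^\al<L^\al\sigma_\al^\al$. Applying (\ref{tv}) to the cosine of the first coordinate, we obtain
\[
\exp\big(-\sigma_\al^\al-\|\mu(Y)\|_\al^\al\big)-\E\exp\big(-A\|\mu(V_*+U)\|_\beta^\beta\big)\longrightarrow0.
\]
Since $A\to1$, it follows that $\|\mu(Y)\|_\al^\al\to S-\sigma_\al^\al$. Hence $(\al,Y)\in\CC^\circ(L)$ for large $j$.

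Next, given $A=a$ with $a(1+\eta)^\beta\ge1$, the process $X'$ has the law of $X_{H,\beta}+Y_a'$, where
\[
Y_a':=a^{1/\beta}\big(V_*+\eta\Lambda^{1/2}B_H\big)+\big(a(1+\eta)^\beta-1\big)^{1/\beta}\overline X_{H,\beta}
\]
and $\overline X_{H,\beta}$ is an independent copy of $X_{H,\beta}$. The process $Y'_a$ is $H$-sssi and S$\beta$S, and $\|\mu(Y_a')\|_\beta^\beta=a\|\mu(V_*+U)\|_\beta^\beta-\sigma_\beta^\beta$. So $(\beta,Y'_a)\in\CC^\circ(L)$ for large $j$ and all $a$ in a fixed neighbourhood of $1$. The variable $A$ lies in this neighbourhood with probability tending to $1$.

We conclude by Le Cam's testing argument. Let $\widetilde\al_j$ be an estimator, and let $r_j$ be the supremum over $\CC^\circ(L)$ of the probability in the theorem. Let $E_j$ be the set of the data for which $|1/\widetilde\al_j-1/\al|\le c/j$, with $\al$ the value fixed above. For large $j$, one has $\PR(W(X)\in E_j)\ge1-r_j$. By (\ref{sep}), on $E_j$ the estimator misses $1/\beta$ by more than $c/j$; conditioning on $A$ gives $\PR(W(X')\in E_j)\le r_j+o(1)$. Thus (\ref{tv}) yields $2r_j\ge1-o(1)$, uniformly over the estimators. This proves the first assertion.

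The second assertion relies on the following approximation.

\begin{Lem}\label{mma}
Let $\al\in I$ and let $Y$ be any $H$-sssi S$\al$S process. There are $H$-sssi S$\al$S mixed moving averages $Y_\eps$, $0<\eps<1$, such that $\|\theta(Y_\eps)\|_\al\to\|\theta(Y)\|_\al$ as $\eps\to0$, for every $\theta\in\Theta$.
\end{Lem}

\begin{proof}
Being continuous in probability, $Y$ has the law of $\big(\int_0^1f_t\,d\mathrm{Z}_\al\big)_{t\in\R}$ for some functions $f_t\in L^\al[0,1]$ \cite[Chapter 13]{ST}. Denoting by $\|\cdot\|$ the norm of this space, one has $\|f_t-f_s\|=\|Y(1)\|_\al|t-s|^H$. In this proof the constants may depend on $Y$ and $\theta$, but not on $\eps$.

Take smooth compactly supported functions $\phi\ge0$ and $\chi$ with $\int\phi=\int|\chi|^\al=1$, and set
\[
f_t^z:=\int\phi(s)f_{t-zs}\,ds,\qquad h_t^T:=f_t^{\eps T}-f_t^T .
\]
Then $\|f_t^z-f_t\|\le Cz^H$, so that $\|h_t^T\|\le CT^H$. Moreover $\partial_tf_t^z=z^{-1}\int\phi'(s)(f_{t-zs}-f_t)\,ds$, so that $\|\theta(f^z)\|\le Cz^{H-1}$.

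Let $Y_\eps$ be the mixed moving average with kernel $F((x,T),t):=T^H\chi(t/T)h^1_{t/T}(x)$ and control measure $|\log\eps|^{-1}dx\,T^{-2}dT\,du$ on $[0,1]\times(0,\infty)\times\R$. The estimates below show that it is well defined. It is $H$-self-similar because $T^{-2}dT\,du$ is invariant under dilations. Using the fact that $Y$ is $H$-sssi, and putting $w=u/T$, we get
\[
\|\theta(Y_\eps)\|_\al^\al=\frac1{|\log\eps|}\int_0^\infty J(T)^\al\frac{dT}T,\qquad
J(T)^\al:=\int_\R\Big\|\int\chi(t/T-w)\,h_t^T\,\theta(dt)\Big\|^\al dw .
\]
Minkowski's inequality gives $J(T)\le CT^H$. Comparing $\chi(t/T-w)$ with $\chi(-w)$, it also gives $\big|J(T)-\|\theta(h^T)\|\big|\le CT^{H-1}$. Consequently,
\[
J(T)=\begin{cases}O(T^H)&\text{if }T\le1,\\ \|\theta(f)\|+O\big((\eps T)^H+T^{H-1}\big)&\text{if }1\le T\le1/\eps,\\ O\big((\eps T)^{H-1}\big)&\text{if }T\ge1/\eps.\end{cases}
\]
Hence $\int_0^\infty J(T)^\al\,dT/T=|\log\eps|\,\|\theta(f)\|^\al+O(1)$, which proves the lemma.
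\end{proof}

Fix $j$ and any $(\al,Y)\in\CC^\circ(L)$. By Lemma~\ref{mma}, $(\al,Y_\eps)\in\CC(L)$ for small $\eps$, and $W(Y_\eps)\to W(Y)$ in law. The translates of $\Phi_\al$ are linearly independent, since its support is non-empty and bounded above. So $W(X_{H,\al})$ has an integrable characteristic function, and hence a density. Convolution with a density turns weak convergence into convergence in total variation. Thus $W(X_{H,\al}+Y_\eps)\to W(X_{H,\al}+Y)$ in total variation, and the supremum over the mixed moving averages in $\CC(L)$ is at least $r_j$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{Th:upper}}

The auxiliary notation of the last two subsections is no longer in force. We first show that three coefficients of a pulse determine $\al$ in a Lipschitz way, even though the size and the exact position of the pulse are unknown.

\begin{Prop}\label{shape}
For every $R\ge1$, there are an integer $h\ge1$ and a Lipschitz function $\mathcal G:\R^2\to\R$ with the following property. For $\al\in I$ and $x\in[-R,1]$, the numbers $\phi_i:=|\Phi_\al(x-ih)|$, $i\in\{1,2,4\}$, are bounded away from zero, and
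\[
\mathcal G\big(\log(\phi_2/\phi_1),\log(\phi_4/\phi_2)\big)=1/\al .
\]
\end{Prop}

\begin{proof}
The pair $(\ga,x)$ ranges over a compact rectangle. Put $\zeta:=\mu_{p+1}/((p+1)\mu_p)$. The function $\int(1+st)^\ga\mu(dt)$ is analytic in $(\ga,s)$ for $|s|<1$. Hence (\ref{series}) gives, as $l\to+\infty$,
\[
\log|\Phi_\al(x-l)|=\log\Big|\binom\ga p\mu_p\Big|+(\ga-p)\log l+\frac{(\ga-p)(\zeta-x)}{l}+O(l^{-2}),
\]
where the remainder is measured in the $C^1$ norm on the rectangle. Let $F_1:=\log(\phi_2/\phi_1)$ and $F_2:=\log(\phi_4/\phi_2)$. As $h\to+\infty$, the map $(\ga,x)\mapsto\big(F_1,4h(F_2-F_1)\big)$ converges in $C^1$ to
\[
(\ga,x)\mapsto\big((\ga-p)\log2,\ (\ga-p)(\zeta-x)\big).
\]
This limit is bi-Lipschitz, since $|\ga-p|\ge1/2$. The rectangle being convex, the former map is also bi-Lipschitz for some large $h$. Then $1/\al=H-\ga$ is a Lipschitz function of $(F_1,F_2)$, and we extend this function to $\R^2$.
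\end{proof}

Let us define the estimator. Fix $\eta\in(0,1)$, to be chosen at the end, and let $\xi:=(1-\eta)^{-1/6}$. Choose an integer $R$ such that $\int_{-R}^1|\Phi_a|^a\ge\xi^{-1}\sigma_a^a$ for all $a\in I$, and take $h$ and $\mathcal G$ from Proposition~\ref{shape}. Each index $0\le k<n-4h$ receives the label
\[
\ell_k:=\mathcal G\big(\log|W_{k+2h}/W_{k+h}|,\ \log|W_{k+4h}/W_{k+2h}|\big).
\]
Let $w:=j$ in Part (i), and $w:=\min(j,\omega_j^{1/3})$ in Part (ii). Put $m_1:=\log w$ and $m_2:=\lfloor\sqrt w\rfloor$. For $a\in I$, $m>0$ and $x>0$, set
\[
x(a,m):=(\lambda_an/m)^{1/a},\qquad\rho_a:=w^2n^{-1/a},
\]
\[
\NN(x):=\#\{k<n:|W_k|>x\},\qquad\NN_a(x):=\#\{k<n-4h:|W_k|>x,\ |\ell_k-1/a|\le\rho_a\}.
\]
We say that $a\in I$ is \emph{accepted} when the following two conditions hold:
\begin{align}
\NN_a(x(a,m))&\ge(1-\eta)m&&\text{for every real }m\in[m_1,w],\label{condA}\\
\NN(x(a,m))&\le(1+L^a+\eta)m&&\text{for at least one real }m\in[2m_1,m_2].\label{condB}
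\end{align}
We define $1/\widetilde\al_j$ as the midpoint between the infimum and the supremum of $1/a$ over the accepted values; if there are none, $\widetilde\al_j:=\min I$. This function of $W$ is Lebesgue measurable by the projection theorem. That is sufficient, since $W$ has a density.

The next two lemmas show that the true value is accepted.

\begin{Lem}\label{LA}
The probability that $a=\al$ satisfies (\ref{condA}) tends to $1$, uniformly over $\CC(L)$.
\end{Lem}

\begin{Lem}\label{LB}
The probability that $a=\al$ satisfies (\ref{condB}) tends to $1$, uniformly over $\CC(L)$.
\end{Lem}

\begin{proof}[Proof of Lemma~\ref{LA}]
Consider the triples $(y,u,k)$ where $(y,u)$ is a jump of $\mathrm{Z}_\al$, $0\le k<n-4h$ and $u-k\in[-R,1]$. Call such a triple \emph{$m$-large} if $|y\Phi_\al(u-k)|>\xi\,x(\al,m)$, and let $T_m$ be the number of $m$-large triples. For large $j$,
\[
\E T_m=\frac{n-4h}{n}\,\xi^{-\al}\,m\,\sigma_\al^{-\al}\int_{-R}^1|\Phi_\al|^\al\ \in\ [\xi^{-4}m,\,m].
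\]
A jump belongs to at most $R+2$ triples, so $\mathrm{Var}\,T_m\le(R+2)m$, and $\PR(T_m<\xi^{-5}m)\le C/m$. Apply this to $m=m_1\xi^i$, $i\ge0$, and use the monotonicity of $T_m$. Outside an event of probability at most $C/m_1$, we obtain
\begin{equation}\label{many}
T_m\ge\xi^{-6}m=(1-\eta)m\qquad\text{for all }m\ge m_1.
\end{equation}

We exclude two further events. First, for each $k$, the number of $w$-large triples with index $k$ is a Poisson variable of mean at most $w/n$. So the probability that two $w$-large triples share an index is at most $w^2/n$. Second, consider the inequalities
\begin{equation}\label{clean}
|W_{k+l}-y\Phi_\al(u-k-l)|\le w\qquad\text{for all }l\in\{0,h,2h,4h\}.
\end{equation}
Their left-hand sides are the absolute values of the coefficients computed without the jump $(y,u)$. By the Mecke formula \cite[Chapter 4]{LP} and the independence of $Y$, the expected number of $w$-large triples violating (\ref{clean}) is at most $4\,\E T_w\,\PR(|W_0|>w)\le Cw^{1-\al}$.

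Outside these three events, let $(y,u,k)$ be $m$-large with $m\le w$. Since $w\le j$, one has $w=o(x(\al,w))$, and (\ref{clean}) gives $|W_k|>x(\al,m)$ for large $j$. Moreover $|y|\ge C^{-1}(n/w)^{1/\al}$. So (\ref{clean}) and Proposition~\ref{shape} give, for large $j$,
\[
|\ell_k-1/\al|\le Cw/|y|\le Cw^{1+1/\al}n^{-1/\al}\le\rho_\al .
\]
Thus $\NN_\al(x(\al,m))\ge T_m$, and (\ref{many}) yields (\ref{condA}).
\end{proof}

The number of exceedances of a single level need not be concentrated, because no ergodicity is assumed for $Y$. For Lemma~\ref{LB} we therefore use a norm which averages over many levels. The truncation used to control it is standard for stable vectors (see \cite{HM}).

\begin{proof}[Proof of Lemma~\ref{LB}]
For $z\in\R^n$, let $z_1^*\ge z_2^*\ge\dots$ be the ordered absolute values of its coordinates. Set
\[
\|z\|_*:=\sum_{i=1}^{m_2}i^{1/\al-1}z_i^*,\qquad s:=\big((1+L^\al)\lambda_\al n\big)^{1/\al}.
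\]
The weights decrease, so $\|\cdot\|_*$ is a norm.

We first bound $\E\|W\|_*$. By (\ref{tail}), $n\PR(|W_0|>x)\le(1+o(1))(s/x)^\al$ uniformly for $x\ge sm_2^{-1/\al}$. For $i\le m_2$, use the inequality $W_1^*+\dots+W_i^*\le ix+\sum_k(|W_k|-x)_+$ with $x=si^{-1/\al}$. It gives
\[
\E(W_1^*+\dots+W_i^*)\le(1+o(1))\,s\int_0^it^{-1/\al}dt .
\]
By summation by parts,
\begin{equation}\label{mean}
\E\|W\|_*\le(1+o(1))\,s\sum_{i=1}^{m_2}i^{1/\al-1}\int_{i-1}^it^{-1/\al}dt=(1+o(1))\,s\log m_2 .
\end{equation}

Next, let $\nu$ be the L\'evy measure of the S$\al$S vector $W$. By its polar decomposition, there is a finite measure $\Sigma$ on the unit sphere such that $\nu\{P(z)>t\}=t^{-\al}\int P^\al d\Sigma$ for every seminorm $P$ and every $t>0$. Taking $P(z)=|z_k|$ shows that $\int|z_k|^\al d\Sigma\le s^\al/n$. H\"older's inequality gives $\|z\|_*^\al\le(1+\log m_2)^{\al-1}\sum_k|z_k|^\al$. Hence
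\[
\nu\{\|z\|_*>t\}=Bt^{-\al},\qquad\text{with }B\le s^\al(1+\log m_2)^{\al-1}.
\]
Write $W=W'+W''$, where $W'$ and $W''$ are the independent symmetric Poisson sums associated with the restrictions of $\nu$ to $\{\|z\|_*\le t\}$ and to its complement. Then $\PR(W''\ne0)\le Bt^{-\al}$, and $\E\|W'\|_*\le\E\|W\|_*$ by Jensen's inequality. Adding a point $z$ changes $\|W'\|_*$ by at most $\|z\|_*$. The Poincar\'e inequality for Poisson processes \cite[Chapter 18]{LP} therefore gives
\[
\mathrm{Var}\,\|W'\|_*\le\int_{\|z\|_*\le t}\|z\|_*^2\,d\nu=\frac{\al}{2-\al}Bt^{2-\al}.
\]
Thus $\PR(\|W\|_*>\E\|W\|_*+t)\le CBt^{-\al}$. Take $t=\eps s\log m_2$ and use (\ref{mean}). For each fixed $\eps>0$ and large $j$, we get
\begin{equation}\label{conc}
\PR\big(\|W\|_*>(1+2\eps)s\log m_2\big)\le C\eps^{-\al}/\log m_2 .
\end{equation}

Suppose now that $\al$ violates (\ref{condB}), and put $\vartheta:=1+L^\al+\eta$. For each integer $i\in[2\vartheta m_1,m_2]$, the choice $m=i/\vartheta$ shows that $W_i^*>(\vartheta\lambda_\al n/i)^{1/\al}$. Since $\log m_1=o(\log m_2)$,
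\[
\|W\|_*\ge(1-o(1))\Big(1+\frac{\eta}{1+L^\al}\Big)^{1/\al}s\log m_2 .
\]
By (\ref{conc}) with $\eps$ small enough, the probability of this event tends to $0$ uniformly.
\end{proof}

We can now prove Theorem~\ref{Th:upper}. By the two lemmas, it remains to bound the distance between accepted values; this step is deterministic, and its estimates are uniform. Suppose that $a<b$ are accepted and that
\begin{equation}\label{apart}
1/a-1/b>\rho_a+\rho_b .
\end{equation}
Let $m$ be given by (\ref{condB}) for $b$, put $x:=x(b,m)$, and define $m'$ by $x=x(a,m')$. Then
\[
\frac{m'}m=\frac{\lambda_a}{\lambda_b}\,x^{b-a},\qquad\log x=(1+o(1))\frac{\log n}{b}.
\]
If $b-a\le j^{-1/2}$, then $\lambda_a/\lambda_b\to1$; otherwise $x^{b-a}\to+\infty$. In both cases $m'/m\ge1-o(1)$, and in particular $m'\ge m_1$ for large $j$.

By (\ref{apart}), no index is counted in both $\NN_a(x)$ and $\NN_b(x)$. So (\ref{condA}), the monotonicity of $\NN_a$, and (\ref{condB}) give
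\[
(1-\eta)\big(m+\min(m',w)\big)\le\NN(x)\le(1+L^b+\eta)m .
\]
Since $w/m\ge\sqrt w\to+\infty$, the minimum must be $m'$ for large $j$. We arrive at
\begin{equation}\label{final}
1-o(1)\le\frac{\lambda_a}{\lambda_b}\,x^{b-a}\le\frac{L^b+2\eta}{1-\eta}.
\end{equation}

Assume first that $L\ge1$. Then (\ref{final}) forces $b-a=O(1/j)$, so that $\lambda_a/\lambda_b\to1$ and $a/b\to1$. Taking logarithms in (\ref{final}) and dividing by $a>1$, we obtain
\[
j\Big(\frac1a-\frac1b\Big)\le\log_2L+\log_2\frac{1+2\eta}{1-\eta}+o(1).
\]
This inequality also holds when (\ref{apart}) fails, since $j(\rho_a+\rho_b)\to0$. Choose $\eta$ so small that its right-hand side is less than $2c$ for large $j$. Whenever $\al$ is accepted, the midpoint $1/\widetilde\al_j$ is then within $c/j$ of $1/\al$. This proves Part (i).

Assume now that $L<1$, and choose $\eta$ with $(L+2\eta)/(1-\eta)<1$. Since $L^b\le L$, (\ref{final}) is impossible for large $j$, and so is (\ref{apart}). Hence, if $\al$ is accepted, every accepted $a$ satisfies $|1/a-1/\al|\le\rho_a+\rho_\al=o(1/j)$. This implies $\rho_a\le2\rho_\al$ for large $j$, and therefore
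\[
\Big|\frac1{\widetilde\al_j}-\frac1\al\Big|\le3w^2n^{-1/\al}\le\omega_j2^{-j/\al}.
\]
This proves Part (ii). \hfill$\Box$

\end{document}
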